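\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hG}{\widehat{\Gamma}}

\title{Adversarial MDPs with Approximate Transition Feedback:\\ A Cube-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an adversary chooses both the losses and the transitions of a Markov decision process with $S$ states, $A$ actions and horizon $H$, low regret takes polynomially many episodes under full information and exponentially many under bandit feedback. We study an intermediate setting, where each episode is followed by a model of its transitions with $\ell_1$ error $\eps$. If the model is a lower bound on the transition probabilities, we show that its error costs $O(H^2\eps)$ regret per episode, whatever the number of states. Our main result is that two-sided error has a threshold at $\eps=S^{-1/3}$, up to factors polynomial in $H$. Below it, polynomially many episodes suffice for low regret, for any number of actions. Above it, there are games that require $A^{\Omega(H)}$ episodes, although every trajectory distribution is almost exactly known in advance. The same threshold governs plain bandit feedback when the transitions are perturbed by $\eps$ around an unknown kernel, a setting where the bound of Jin et al.\ (2023) is informative only for $\eps\ll 1/(S^4A)$. The upper bound rests on three importance ratios whose product has mean at most $S$. The lower bound embeds an algebraic interactive proof in the process.
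\end{abstract}

\section{Introduction}\label{sec:intro}
An adversarial Markov decision process (MDP) is a game between a learner and an adversary, played for $T$ episodes with $S$ states and $A$ actions. An episode has $H$ steps and starts at a fixed state $s_1$. At step $h$ of episode $t$, the learner sees its state $s_h$, picks an action $a_h$, and incurs the loss $l_{t,h}(s_h,a_h)\in[0,1]$. If $h<H$, it then moves to a state drawn from $P_{t,h}(\cdot\mid s_h,a_h)$. The adversary is \textit{oblivious}, fixing all losses and kernels before play begins. The \textit{regret} $R_T$ is the expected total loss of the learner minus that of the best fixed Markov policy. This policy may be taken to be deterministic, so the game is a best expert problem whose experts are the $N=A^{SH}$ deterministic Markov policies. We assume that $S,A,H\geq2$ and write $D=SAH$. By \textit{polynomial} we mean polynomial in $D$, with a degree that does not depend on $H$.

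With \textit{full information}, the kernels and losses are disclosed after each episode. Every policy can then be evaluated, and Hedge has regret $O(H\sqrt{T\log N})$. With \textit{bandit} feedback, the learner sees only its own trajectory and the losses along it. A polynomial multiple of $\sqrt T$ is still attainable, up to logarithms, if the kernel never changes \citep{jin2020}. If it does change, the regret can remain linear for a number of episodes that is exponential in $H$ \citep{tian2021,liu2022}.

For the ordinary best expert problem, \citet{gofer2020} connected the two kinds of feedback by giving a bandit learner a lower bound on every loss after each round. Their regret bound moves between the two classical rates as the lower bounds tighten. They also showed that other information, such as upper bounds with a known margin, can be used by shifting it down. For experts, the gap being bridged is a factor of about $\sqrt N$. For MDPs it is the gap between polynomial and exponential learning, and it is caused by the transitions. We ask how accurate the information about transitions must be in order to close it, and whether that information needs to be a lower bound.

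\subsection{A Generalized Model}
After episode $t$ the learner receives its bandit feedback, a \textit{model} $\Lambda_t$, and an \textit{error} $\eps_t$. The last two are also fixed in advance by the adversary. The model consists of non-negative rows $\Lambda_{t,h}(\cdot\mid s,a)$, each summing to at most one, such that
$$\|P_{t,h}(\cdot\mid s,a)-\Lambda_{t,h}(\cdot\mid s,a)\|_1\leq\eps_t\qquad\text{for all } h,s,a\;.$$
In general we call the model an \textit{estimate}. We call it a \textit{lower bound} if also $\Lambda_t\leq P_t$ entrywise. Taking $\Lambda_t=P_t$ discloses the transitions, and taking $\Lambda_t=0$ gives bandit feedback. The losses are always observed through bandit feedback alone.

For example, a simulator may replay a day of trading from market records. If it is exact apart from rare events that strike at a known rate, it yields a lower bound. If its probabilities are only fitted, it yields an estimate. Shifting every entry down turns an estimate into a lower bound, but may multiply the error by order $S$.

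\subsection{Summary of Results}\label{subsec:results}
For lower bounds, we give an algorithm with
$$R_T\leq 5H\sqrt{SAT\log N}+3H^2\sum_{t=1}^T\eps_t$$
(Theorem \ref{thm:lb}). The price of error is thus independent of $S$ and $A$. It is optimal among such prices, up to powers of $H$, at every level of error (Theorem \ref{thm:hard-lb}).

Our main result concerns estimates. For any $\alpha\in(0,1)$ and integer $k\geq1$, we give an algorithm with
$$R_T\leq (D/\alpha)^{O(k)}+5H\alpha T+2H\sum_{t=1}^T\big(32H^4S^{1/3}\eps_t\big)^k$$
(Theorem \ref{thm:est}). Conversely, we construct games with a single estimate, known in advance and of error $8H^3S^{-1/3}$, where every learner has regret $T/4$ for $A^{\Omega(H)}=D^{\Omega(H)}$ episodes (Theorem \ref{thm:hard}). Up to the constant in the exponent, this is as many episodes as importance sampling needs with no model at all. For a fixed horizon, the accuracy at which an estimate is guaranteed to help is therefore $S^{-1/3}$, with no logarithmic gap. In particular, lower bounds and estimates of equal accuracy can differ exponentially in the number of episodes they require.

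The same threshold holds without any side information. Suppose that all the kernels lie within $\eps$ of an unknown kernel. Then the learner can build its own estimate, and we obtain a similar upper bound (Corollary \ref{cor:bandit}), while the hard games apply unchanged. If $H^4S^{1/3}\eps$ is polynomially small in $D$, the regret is polynomial in $D$ and sublinear in $T$, even though every episode is perturbed.

These results have two limitations. First, they are statistical: the algorithms keep a weight for each policy, and we have not optimized the polynomial degrees or the powers of $H$. Second, the threshold is a worst case over the number of actions, and the matching games have many more actions than states. For $A\leq S$ we prove only that some positive power of $S$ is necessary (Theorem \ref{thm:small}).

\subsection{Related Work}\label{subsec:related}
\citet{abbasi2013} studied adversarial transitions with full information and gave evidence that even this case is computationally hard. \citet{liu2022} obtained polynomial regret in Markov games when the opponent's exact policy is revealed after each episode. Under bandit feedback, \citet{wang2026} study minimax rates for unrestricted kernels, and \citet{schlisselberg2026} confine the adversary to part of the episode. Our adversary acts at every step, but by a limited amount.

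The closest work is that of \citet{jin2023}. They measure the total deviation $C^P$ of the kernels from a fixed unknown one and prove a bound of the form $\sqrt T+C^P$. Ignoring the horizon and logarithms, the coefficient of $C^P$ is $S^4A$. For a persistent perturbation of size $\eps$, their bound is linear in $T$ and is informative only if $\eps\ll1/(S^4A)$. On the other hand, their algorithm is efficient, tolerates unannounced bursts of large corruption, and has regret of order $\sqrt T$ when $\eps$ is negligible. Corollary \ref{cor:bandit} does not offer these features.

Amplification of model error is familiar from misspecified linear bandits and reinforcement learning, where the factor is the square root of the dimension \citep{du2020,lattimore2020}. The cube root found here has a different origin.

We borrow several tools. Importance weighting over experts and variance bonuses go back to \citet{auer2002}. Switching between policies within an episode was used for latent MDPs by \citet{kwon2024}. We reduce bias by Richardson iteration, as is done for products of transition matrices in space-bounded derandomization \citep{ahmadinejad2020,cohen2021,pyne2021}. Rarely visited pairs are treated as in R-max \citep{brafman2002}. The hard games use the random-challenge step of the sum-check protocol \citep{lund1992}. To our knowledge, Lemma \ref{lem:three} and the use of that protocol to hide perturbations of a known MDP are new.

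\subsection{Outline}
Section \ref{sec:notation} fixes notation. Section \ref{sec:lb} treats models that are lower bounds, and Section \ref{sec:est} treats estimates. Section \ref{sec:special} derives the result for plain bandit feedback. Section \ref{sec:hard} contains the hard games, and Section \ref{sec:conclusion} lists open problems. The appendix states the bound for Hedge that we use.

\section{Miscellaneous Notation}\label{sec:notation}
Let $\Pi$ be the set of deterministic Markov policies, and note that $1+\log_2N\leq D$. For a distribution $q$ and a function $f$ on $\Pi$, we write $\langle q,f\rangle=\E_{\pi\sim q}f(\pi)$. A state-action pair is denoted by $e$, and we let $0/0=0$. The norm $\|\cdot\|$ of a matrix is its largest absolute row sum.

We drop the index $t$ when discussing one episode. For $\pi\in\Pi$, let $P_h^\pi(s,y)=P_h(y\mid s,\pi_h(s))$ and $P^\pi_{u,v}=P_u^\pi\cdots P_{v-1}^\pi$, with $P^\pi_{u,u}=I$. The matrices $\Lambda_h^\pi$ and $\Lambda^\pi_{u,v}$ are defined likewise. By telescoping,
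\begin{equation}\label{eq:sim}
\|P^\pi_{u,v}-\Lambda^\pi_{u,v}\|\leq H\eps\;.
\end{equation}
With $l_h^\pi(s)=l_h(s,\pi_h(s))$, the expected loss of $\pi$ per step is
$$V(\pi)=\frac1H\sum_{h=1}^H\big(P^\pi_{1,h}\,l_h^\pi\big)(s_1)\in[0,1]\;.$$

\section{Best Policies with Lower Bounds}\label{sec:lb}
Suppose that $\Lambda\leq P$. Give each complete trajectory the product of the model entries along it. Let $\omega_h^\pi(e)$ be the sum of these products over the trajectories of $\pi$ that use the pair $e$ at step $h$, and let $\omega_h^q=\E_{\pi\sim q}\,\omega_h^\pi$. The algorithm computes importance weights from these quantities. It applies them to gains rather than losses, so that any probability missing from the model makes its estimates more optimistic.

\begin{algorithm}[ht]
\textbf{Parameters:} $0<\eta\leq1/2$.\\
Let $q_1$ be uniform on $\Pi$. For each episode $t=1,\dots,T$, writing $q=q_t$:
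\begin{enumerate}
\item Follow a policy drawn from $q$. Observe the pairs $e_1,\dots,e_H$, their losses, and the model.
\item For each $\pi\in\Pi$, let $g_t(\pi)=\min\{G(\pi)+\eta\chi(\pi),1/\eta\}$, where
$$G(\pi)=\frac1H\sum_h\frac{\omega_h^\pi(e_h)}{\omega_h^q(e_h)}\big(1-l_h(e_h)\big)\;,\qquad \chi(\pi)=\frac1H\sum_{h,e}\frac{\omega_h^\pi(e)^2}{\omega_h^q(e)}\;.$$
\item Set $q_{t+1}(\pi)\propto q_t(\pi)\exp(\eta g_t(\pi))$.
\end{enumerate}
\caption{MDP.LB}
\end{algorithm}

\begin{theorem}\label{thm:lb}
If every model is a lower bound, then MDP.LB with $\eta=\min\{1/2,\sqrt{\log N/(5SAT)}\}$ satisfies
$$R_T\leq5H\sqrt{SAT\log N}+3H^2\sum_{t=1}^T\eps_t\;.$$
\end{theorem}
\begin{proof}
If $\eta=1/2$, the bound exceeds $HT$, so assume that $\eta<1/2$. Fix an episode and condition on the past. For the analysis, mark each realized transition $(e,y)$ independently with probability $\Lambda_h(y\mid e)/P_h(y\mid e)$, and let $Z$ indicate that all of them are marked. Under any policy $\pi$, the event $Z=0$ has probability at most $H\eps$, and the event $\{Z=1,\ e_h=e\}$ has probability $\omega_h^\pi(e)$. Under the learner's play we therefore have
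\begin{equation}\label{eq:clean}
\E[ZG(\pi)]=\frac1H\sum_{h,e}\omega_h^\pi(e)(1-l_h(e))\geq1-V(\pi)-H\eps\;,\qquad \E[ZG(\pi)^2]\leq\chi(\pi)\;,
\end{equation}
where the second bound uses Jensen's inequality. Let $Y=\frac1H\sum_hl_h(e_h)$. The definitions give $\langle q,G\rangle\leq1-Y$ and, since $\omega_h^\pi\leq1$, also $\langle q,\chi\rangle\leq SA$.

If $\eta\chi(\pi)\geq1$, then $g(\pi)\geq1$. Otherwise,
$$g(\pi)\geq\eta\chi(\pi)+\min\{G(\pi),1/(2\eta)\}\geq\eta\chi(\pi)+Z\big(G(\pi)-\eta G(\pi)^2/2\big)\;.$$
In both cases \eqref{eq:clean} gives $\E g(\pi)\geq1-V(\pi)-H\eps$. We also have $\E\langle q,g\rangle\leq1-\E Y+\eta SA$. Finally, the truncation at $1/\eta$ implies that
$$\eta g^2\leq2\eta ZG^2+2(1-Z)G+2\eta\chi\;,$$
and hence $\eta\E\langle q,g^2\rangle\leq4\eta SA+2H\eps$. Applying Lemma \ref{lem:hedge} to the losses $-g_t$, we get for every $\pi$ that
$$\sum_{t=1}^T\big(\E Y_t-V_t(\pi)\big)\leq\frac{\log N}{\eta}+5\eta SAT+3H\sum_{t=1}^T\eps_t\;.$$
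Multiplying by $H$ and substituting $\eta$ proves the claim.
\end{proof}

\section{Best Policies with Estimates}\label{sec:est}
With an estimate, the adversary can also remove probability, and an importance weight of size $r$ may magnify this error $r$ times. We therefore need to imitate a target policy using weights that are insensitive to the error.

Consider a transition from a pair $e$ to a state $y$ that the target makes. It can be imitated in three ways. We may wait for this very transition to occur. We may sample policies that tend to visit $e$, and accept their arrivals at $y$ by any route. Or we may accept arrivals at $y$ by arbitrary sampled policies. Each method has its own ratio, and the next lemma shows that the smallest of the three is typically $O(S^{1/3})$.

In this section we allow the rows of $P$ to sum to less than one, with the missing probability ending the episode. This will be useful in Section \ref{sec:special}.

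\subsection{Three Ratios}
Fix steps $u<v$ and a state $s$. For a pair $e=(s',a)$ and a state $y$, define
$$\nu^\pi(e)=\Lambda^\pi_{u,v-1}(s,s')\,\Ind{\pi_{v-1}(s')=a}\;,\quad F^\pi(e,y)=\nu^\pi(e)\Lambda_{v-1}(y\mid e)\;,\quad\mu^\pi(y)=\sum_eF^\pi(e,y)\;.$$
Thus $F^\pi$ is the flow of $\pi$ through the last transition, and $\mu^\pi=\Lambda^\pi_{u,v}(s,\cdot)$. Given a distribution $q$ on $\Pi$, let
$$\nu(e)=\E_{\pi\sim q}\,\nu^\pi(e)\;,\qquad\mu(y)=\E_{\pi\sim q}\,\mu^\pi(y)\;,\qquad\mu^e(y)=\frac{\E_{\pi\sim q}[\nu^\pi(e)\mu^\pi(y)]}{\nu(e)}\;.$$
Whenever $q(\pi)F^\pi(e,y)>0$, the following ratios are well defined:
$$r_1=\frac1{\Lambda_{v-1}(y\mid e)}\;,\qquad r_2=\frac{\Lambda_{v-1}(y\mid e)}{\mu^e(y)}\;,\qquad r_3=\frac{\mu^\pi(y)}{\mu(y)}\;.$$
Sums involving them range only over terms of positive flow.

\begin{lemma}\label{lem:three}
For every $q$, it holds that $\E_{\pi\sim q}\sum_{e,y}F^\pi(e,y)\,r_1r_2r_3\leq S$.
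\end{lemma}
\begin{proof}
The left side equals
$$\sum_{e,y}\Lambda_{v-1}(y\mid e)\,\frac{\E_{\pi\sim q}[\nu^\pi(e)\mu^\pi(y)]}{\mu^e(y)\,\mu(y)}=\sum_y\frac{\sum_e\nu(e)\Lambda_{v-1}(y\mid e)}{\mu(y)}\;,$$
which is the number of states with $\mu(y)>0$.
\end{proof}

Fix $C\geq1$. A transition is \textit{heavy} if its model entry is at least $1/C$, and \textit{light} otherwise. Let $K_h^\pi$ be the matrix $\Lambda_h^\pi$ with its light entries set to zero, and define the products $K^\pi_{u,v}$ as before. The matrix
$$\Gamma^\pi_{u,v}=\Lambda^\pi_{u,v-1}\big(\Lambda^\pi_{v-1}-K^\pi_{v-1}\big)$$
describes the flow that arrives at step $v$ by a light transition. We next show how to reproduce it from sampled policies.

\begin{lemma}\label{lem:light}
Fix $u<v$, $s$, $q$, and $\beta\in(0,1)$. For every $\pi$ outside a set of $q$-mass at most $\beta$, there is a function $w(\sigma,y)$ of a policy and a state, with values in $[0,3CSA/\beta]$, such that
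$$\E_{\sigma\sim q}\max_yw(\sigma,y)\leq2C\qquad\text{and}\qquad\sum_y\Big|\E_{\sigma\sim q}[w(\sigma,y)\mu^\sigma(y)]-\Gamma^\pi_{u,v}(s,y)\Big|\leq\frac{2S}{C^3}\;.$$
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the set of policies that have no such function, and suppose that $q(\mathcal B)>\beta$. Let $q'$ be $q$ conditioned on $\mathcal B$, and define $\nu,\mu,\mu^e$ and the ratios using $q'$. Under $q'$, the mean of $\sum_e\nu^\pi(e)/\nu(e)$ is at most $SA$. Combining this with Lemma \ref{lem:three}, some $\pi$ in the support of $q'$ satisfies
$$\sum_{e,y}F^\pi(e,y)\,r_1r_2r_3\leq2S\qquad\text{and}\qquad\sum_e\frac{\nu^\pi(e)}{\nu(e)}\leq2SA\;.$$
Among the light transitions with $F^\pi(e,y)>0$, let $\mathcal E_2$ contain those with $r_2\leq C$, and let $\mathcal E_3$ contain those with $r_2>C\geq r_3$. The remaining ones have $r_1r_2r_3>C^3$, so their total flow is at most $2S/C^3$. Define
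$$w'(\sigma,y)=\sum_{e:(e,y)\in\mathcal E_2}F^\pi(e,y)\,\frac{\nu^\sigma(e)}{\nu(e)\mu^e(y)}+\sum_{e:(e,y)\in\mathcal E_3}\frac{F^\pi(e,y)}{\mu(y)}\;.$$
By the definitions of $\mu^e$ and $\mu$,
$$\E_{\sigma\sim q'}[w'(\sigma,y)\mu^\sigma(y)]=\sum_{e:(e,y)\in\mathcal E_2\cup\mathcal E_3}F^\pi(e,y)\;,$$
which differs from $\Gamma^\pi_{u,v}(s,\cdot)$ by at most $2S/C^3$ in $\ell_1$. The bounds on $r_2$ and $r_3$ give
$$\max_yw'(\sigma,y)\leq C\sum_e\frac{\nu^\pi(e)\nu^\sigma(e)}{\nu(e)}+C\;.$$
The right side is at most $3CSA$, and its mean over $\sigma\sim q'$ is at most $2C$. Hence the function $w=w'\,\Ind{\sigma\in\mathcal B}/q(\mathcal B)$ has all the required properties, contradicting $\pi\in\mathcal B$.
\end{proof}

\subsection{Evaluation from One Episode}
A \textit{switching episode of order $k$ from $q$} is played as follows. The learner draws a set $J$ uniformly among the subsets of $\{2,\dots,H\}$ with fewer than $6k$ elements. At step $1$ and at each step in $J$, it draws a fresh policy from $q$ and follows it until the next draw. This does not require knowing the model.

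\begin{lemma}\label{lem:eval}
Let $\alpha\in(0,1)$, and let $\rho\in(0,1]$ satisfy $\rho\geq32H^4S^{1/3}\eps$. There is a set of \emph{covered} policies, determined by $q,\Lambda,\alpha,\rho$, whose $q$-mass is at least $1-\alpha$. For each covered $\pi$, one can compute from the model and one switching episode of order $k$ from $q$ a number $\hV(\pi)$ such that
$$|\E\hV(\pi)-V(\pi)|\leq\rho^k\qquad\text{and}\qquad|\hV(\pi)|\leq\big(D^5/(\alpha\rho)\big)^{6k}\;.$$
\end{lemma}
\begin{proof}
Set $C=2HS^{1/3}/\sqrt\rho$, $\beta=\alpha/(3S^2H^2)$ and $B=3CSA/\beta$. Note that $CH\eps\leq1/2$. Write $K^q_{u,v}=\E_{\sigma\sim q}K^\sigma_{u,v}$. Call $\pi$ covered if
\begin{enumerate}
\item[(a)] it has a function $w_{u,v,s}$ as in Lemma \ref{lem:light} for all $u<v$ and $s$;
\item[(b)] $K^\pi_{u,v}(s,y)\leq K^q_{u,v}(s,y)/\beta$ for all $u<v$ and $s,y$;
\item[(c)] $q\{\sigma:\sigma_h(s)=\pi_h(s)\}\geq\beta/A$ for all $h$ and $s$.
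\end{enumerate}
There are at most $3S^2H^2$ conditions, and each fails on a set of mass at most $\beta$. The covered policies thus have mass at least $1-\alpha$. Fix one of them, $\pi$.

\medskip\noindent\textit{Probes.}
A \textit{probe} on $[u,v]$ is a function $W$, with values in $[0,B]$, of a policy $\sigma$ and a path $(s_u,a_u,\dots,s_v)$. Its \textit{mean} is the matrix with entries $\E[W\,\Ind{s_v=y}\mid s_u=s]$, where $\sigma\sim q$ and the path follows $\sigma$ under the true kernel. A probe is zero if the episode ends before step $v$. We use three kinds.

The first is $w_{u,v,s_u}(\sigma,s_v)$. Its mean $\hG_{u,v}$ has entries $\E_\sigma[w_{u,v,s}(\sigma,y)P^\sigma_{u,v}(s,y)]$. By \eqref{eq:sim} and Lemma \ref{lem:light},
\begin{equation}\label{eq:G}
\|\hG_{u,v}-\Gamma^\pi_{u,v}\|\leq2CH\eps+2S/C^3\;.
\end{equation}

The second equals $K^\pi_{u,v}(s_u,s_v)/K^q_{u,v}(s_u,s_v)$ if all the transitions of the path are heavy, and zero otherwise. Denote its mean by $\hK_{u,v}$, and let $\hK_{v,v}=I$. The true probability of a heavy transition is within a factor of $1\pm C\eps$ of its model entry. For a heavy path the factor is within $1\pm2CH\eps$. Consequently,
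\begin{equation}\label{eq:K}
|\hK_{u,v}-K^\pi_{u,v}|\leq2CH\eps\,K^\pi_{u,v}\ \text{ entrywise},\qquad\text{and}\qquad\|\hK_{u,v}\|\leq2\;.
\end{equation}

The third is the probe $\Ind{a_h=\pi_h(s_h)}/q\{\sigma:\sigma_h(s_h)=\pi_h(s_h)\}$ on $[h,h+1]$, whose mean is exactly $P_h^\pi$. The same weight multiplied by the observed loss at step $h$ has expectation $l_h^\pi(s_h)$ given $s_h$. We call this a loss probe.

\medskip\noindent\textit{A first approximation.}
Splitting paths at their last light transition gives
$$\Lambda^\pi_{u,v}=K^\pi_{u,v}+\sum_{h=u+1}^v\Gamma^\pi_{u,h}K^\pi_{h,v}\;.$$
Accordingly, define $X_{u,v}=\hK_{u,v}+\sum_{h=u+1}^v\hG_{u,h}\hK_{h,v}$. Then
$$X_{u,v}-\Lambda^\pi_{u,v}=\Big[\hK_{u,v}-K^\pi_{u,v}+\sum_h\Gamma^\pi_{u,h}\big(\hK_{h,v}-K^\pi_{h,v}\big)\Big]+\sum_h\big(\hG_{u,h}-\Gamma^\pi_{u,h}\big)\hK_{h,v}\;.$$
By \eqref{eq:K}, the bracket is entrywise at most $2CH\eps\,\Lambda^\pi_{u,v}$ in absolute value. The last sum has at most $H-1$ terms, each controlled by \eqref{eq:G} and \eqref{eq:K}. Adding \eqref{eq:sim}, we obtain
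$$\|X_{u,v}-P^\pi_{u,v}\|\leq\delta\;,\qquad\text{where }\ \delta=4CH^2\eps+4HS/C^3\;.$$
By the choice of $C$, we have $2H\delta\leq\sqrt\rho/2+\rho^{3/2}/H\leq\sqrt\rho$.

\medskip\noindent\textit{Reducing the bias.}
Let $\mathbf G$ and $\mathbf X$ be the block upper triangular matrices with blocks $P^\pi_{u,v}$ and $X_{u,v}$, for $1\leq u\leq v\leq H$. Then $\|\mathbf G-\mathbf X\|\leq H\delta$. The inverse of $\mathbf G$ has identity blocks on the diagonal, the blocks $-P_h^\pi$ just above it, and zeros elsewhere, so its norm is at most $2$. The matrix $\mathbf E=I-\mathbf X\mathbf G^{-1}$ therefore has norm at most $\sqrt\rho$. Its only non-zero blocks are
$$\mathbf E_{u,v}=X_{u,v-1}P^\pi_{v-1}-X_{u,v}\;,\qquad u<v\;.$$
Let $\mathbf G'=\sum_{j=0}^{2k-1}\mathbf E^j\mathbf X$. Since $\mathbf X=(I-\mathbf E)\mathbf G$, we have $\mathbf G-\mathbf G'=\mathbf E^{2k-1}(\mathbf G-\mathbf X)$, whose norm is at most $\rho^k$. It follows that
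$$V'=\frac1H\sum_{h=1}^H\big(\mathbf G'_{1,h}\,l_h^\pi\big)(s_1)$$
is within $\rho^k$ of $V(\pi)$.

\medskip\noindent\textit{Sampling.}
Each block $\mathbf G'_{1,h}$ is a signed sum of at most $(2H)^{2k}$ products. A product contains at most $2k$ blocks of $\mathbf X$ and $2k-1$ one-step matrices. Each block of $\mathbf X$ is in turn a sum of at most $H$ products of at most two probe means. Dropping identity factors, $V'$ is thus a linear combination of terms with total absolute coefficient at most $(2H^2)^{2k}$. Each term is a product of at most $6k$ probe means on consecutive intervals, starting at step $1$ and ending with a loss probe.

Say that a term \textit{matches} $J$ if its probes start exactly at the steps of $\{1\}\cup J$. Given such a $J$, its probes use independent policies. By the Markov property, the product of their observed values then has the term as its expectation. Let $\hV(\pi)$ be the sum of these observed products over the matching terms, with their coefficients, multiplied by the number of possible sets $J$. Then $\E\hV(\pi)=V'$. There are at most $H^{6k}$ sets $J$, so $|\hV(\pi)|\leq(2H^2B)^{6k}$. Finally, $2H^2B=36H^5S^{10/3}A/(\alpha\sqrt\rho)\leq D^5/(\alpha\rho)$, because $S,A\geq2$.
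\end{proof}

\subsection{The Regret Bound}
The algorithm feeds these estimates to Hedge. Uncovered policies receive the optimistic estimate zero.

\begin{algorithm}[ht]
\textbf{Parameters:} $\alpha\in(0,1)$ and $k\geq1$. Let $M=(D^5/\alpha^2)^{6k}$ and $\eta=\alpha^2/M^2$.\\
Let $q_1$ be uniform on $\Pi$. For each episode $t=1,\dots,T$:
\begin{enumerate}
\item With probability $\alpha$, play a switching episode of order $k$ from $q_t$.\\ Otherwise follow a policy drawn from $q_t$.
\item Receive $\Lambda_t$ and $\eps_t$, and let $\rho_t=32H^4S^{1/3}\eps_t$.
\item If the episode was a switching episode and $\rho_t\leq1$, apply Lemma \ref{lem:eval} with\\ $\rho=\max\{\rho_t,\alpha\}$ and set $\tV_t(\pi)=\hV(\pi)/\alpha$ for each covered $\pi$.\\ In all other cases set $\tV_t(\pi)=0$.
\item Set $q_{t+1}(\pi)\propto q_t(\pi)\exp(-\eta\tV_t(\pi))$.
\end{enumerate}
\caption{MDP.Est}
\end{algorithm}

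\begin{theorem}\label{thm:est}
For arbitrary estimates, MDP.Est satisfies
$$R_T\leq(D/\alpha)^{62k}+5H\alpha T+2H\sum_{t=1}^T\min\big\{1,(32H^4S^{1/3}\eps_t)^k\big\}\;.$$
\end{theorem}
\begin{proof}
Let $b_t=\min\{1,\rho_t^k\}$, and let $\E_t$ denote expectation given the earlier episodes. For every $\pi$,
$$\E_t\tV_t(\pi)\leq V_t(\pi)+b_t+\alpha\qquad\text{and}\qquad\E_t\langle q_t,\tV_t\rangle\geq\langle q_t,V_t\rangle-b_t-2\alpha\;.$$
For $\rho_t>1$ this is immediate. Otherwise it follows from Lemma \ref{lem:eval}, since $\rho^k\leq b_t+\alpha$ and the uncovered policies have mass at most $\alpha$. We also have $\eta|\tV_t|\leq1$ and $\eta\E_t\tV_t^2\leq\eta M^2/\alpha=\alpha$. The learner's expected loss in the episode is at most $H(\langle q_t,V_t\rangle+\alpha)$. Lemma \ref{lem:hedge} now yields
$$R_T\leq\frac{HM^2\log N}{\alpha^2}+H\sum_{t=1}^T(5\alpha+2b_t)\;,$$
and the first term is at most $(D/\alpha)^{62k}$.
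\end{proof}

For instance, take $k=1$ and $\alpha=DT^{-1/63}$. This gives the following bound, which is trivial when $\alpha\geq1$:
\begin{equation}\label{eq:linear}
R_T\leq6HD\,T^{62/63}+64H^5S^{1/3}\sum_{t=1}^T\eps_t\;.
\end{equation}

\section{Special Feedback Settings}\label{sec:special}
When the transitions are disclosed exactly, Theorem \ref{thm:lb} gives regret $O(H\sqrt{SAT\log N})$. We now turn to the opposite case, where no model is given. If the kernels stay close to one another, the learner can supply its own estimate. It then knows that estimate before each episode, which allows it to cover all policies at once.

\begin{corollary}[bandit feedback]\label{cor:bandit}
Suppose that every row of every $P_t$ is within $\ell_1$ distance $\eps$ of the corresponding row of an unknown kernel, where $\eps$ is known. Let $\rho=\max\{1/D,\,96H^4S^{1/3}\eps\}$. For every integer $k\geq1$, there is a learner that uses only bandit feedback and satisfies
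$$R_T\leq D^{ck}\log(2T)+4H\rho^kT\;,$$
where $c$ is an absolute constant. In particular, if $\rho\leq D^{-\gamma}$ for some $\gamma>0$, then regret $D^{O(1)}T^{1-\Omega(\gamma)}$ is attainable for every $T$.
\end{corollary}
\begin{proof}
We may assume that $\rho<1$. After enlarging $\eps$ if necessary, we have $\rho=96H^4S^{1/3}\eps$. Let $n=\lceil2\eps^{-2}\log(2^SDT)\rceil$, which is at most $D^{O(1)}\log(2T)$.

A triple $(h,s,a)$ with $h<H$ is \textit{known} if it was visited at least $n$ times in earlier episodes. For a known triple, let the model row be the empirical distribution of its first $n$ successors. For an unknown triple, let it be zero. The learner treats an episode as ending at its first unknown triple, and finishes it arbitrarily. This truncation cannot increase the loss of any policy. It changes the learner's loss in at most $Dn$ episodes, and so costs at most $HDn$ in regret.

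Apply the Azuma--Hoeffding inequality to each triple and each subset of states, with deviation $\eps/2$ and failure probability $\exp(-n\eps^2/2)$. With probability at least $1-1/T$, every known row is within $\eps$ of an average of true rows, and hence within $3\eps$ of the true row in every episode. The model is then an estimate of the truncated kernel with error $3\eps$. We stop the analysis before the first episode in which this fails. That time is predictable, and the remaining episodes cost at most $H$ in expectation.

Before each episode, apply Lemma \ref{lem:eval} with $\alpha=1/2$ to the uniform distribution on $\Pi$. Apply it again to the uniform distribution on the policies not yet covered, and continue. This covers $\Pi$ with $m\leq1+\log_2N\leq D$ distributions. Assign each policy to the first distribution that covers it.

With probability $\rho^k$, play a switching episode from one of these distributions, chosen uniformly. Set $\tV_t(\pi)=m\hV(\pi)/\rho^k$ for the policies assigned to it, and $\tV_t(\pi)=0$ for the others. With the remaining probability, follow a policy drawn from the Hedge distribution $q_t$ and set $\tV_t=0$. Given the past, every estimate has bias at most $\rho^k$ for the truncated process, and magnitude at most some $M'=D^{O(k)}$.

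Run Hedge with $\eta=\rho^k/M'^2$. By Lemma \ref{lem:hedge}, the regret is at most $H\log N/\eta=D^{O(k)}$ plus $4H\rho^k$ per episode: twice $H\rho^k$ for the bias, once for the second moment, and once for exploration. This proves the first claim. For the second, with $T\geq2$, take $k=\lceil\log T/(2c\log D)\rceil$. Then $D^{ck}\leq D^c\sqrt T$ and $\rho^k\leq T^{-\gamma/(2c)}$.
\end{proof}

\section{Lower Bounds}\label{sec:hard}
In all the games of this section, the model is the same in every episode and is known in advance. The learner may use arbitrary history-dependent strategies. We describe random oblivious adversaries, and averaging then gives a fixed sequence with at least the same regret.

Let $p\geq4H^3$ be a prime and let $n=\lceil p/H\rceil$. Choose disjoint sets $Z_1,\dots,Z_{H-1}\subseteq\F_p\setminus\{0\}$, each of size $n$. A state is a triple $(x_1,x_2,y)\in\F_p^3$, read as a claim that a secret polynomial has the value $y$ at $x=(x_1,x_2)$. The initial state is $(0,0,0)$. An action is a univariate polynomial $g$ of degree at most $2H$ with no constant term. Thus $S=p^3$, $A=p^{2H}$, and $D\leq A^2$.

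The \textit{active} coordinate $i$ is $1$ at odd steps and $2$ at even steps. At step $h$, the model draws a uniform \textit{challenge} $z\in Z_h$, replaces $y$ by $y+g(z)-g(x_i)$, and then replaces $x_i$ by $z$.

The secret $f$ is drawn once, uniformly among the polynomials of degree at most $2H$ in each variable that satisfy $f(0,0)=0$. Let $f_{x,h}$ be its restriction to the line through $x$ in the active direction, viewed as a polynomial in the active coordinate. A state is \textit{true} if $y=f(x)$. An action is \textit{correct} if $g=f_{x,h}-f_{x,h}(0)$. A pair is \textit{honest} if both hold, and an episode is honest if its first $H-1$ pairs are.

From an honest pair, every challenge leads to a true state. From a dishonest pair, a challenge that leads to a true state is called \textit{lucky}. The lucky challenges are roots of the non-zero polynomial $y+g(z)-g(x_i)-f_{x,h}(z)$, so there are at most $2H$ of them. By backward induction, an episode is honest if and only if it ends in a true state and has no lucky challenge.

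\begin{lemma}\label{lem:guess}
A trajectory that is independent of $f$ is honest with probability at most $A^{-(H-1)/2}$.
\end{lemma}
\begin{proof}
Fix the trajectory. Its $H-1$ lines are distinct, because the sets $Z_h$ are disjoint and exclude zero. For a step $h$ with active coordinate $i$, let $m_h$ be the product of the affine forms that define the earlier lines. Its restriction to line $h$ is non-zero.

Consider adding $m_h(x)r(x_i)$ to $f$, where $r$ is one of the $p^H$ polynomials of degree at most $H$ with no constant term. This preserves the distribution of $f$ and the correct actions at earlier steps. Distinct choices of $r$ give distinct correct actions at step $h$. Hence, given that the earlier actions are correct, action $h$ is correct with probability at most $p^{-H}=A^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:hard}
Consider the above model as an estimate with error $\eps=8H^3S^{-1/3}$. For every learner and every $T\leq A^{(H-1)/2}/4$, some oblivious adversary forces $R_T\geq T/4$.
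\end{theorem}
\begin{proof}
For each episode, draw independent variables $\xi_1,\dots,\xi_{H-1}$, each equal to $2H$ with probability $1/(2H)$ and to $0$ otherwise. At step $h$, give every lucky challenge probability $\xi_h/n$, and divide the remaining probability equally among the other challenges. This is possible since $n\geq4H^2$. Each row is within $2\cdot2H\cdot2H/n\leq8H^3/p=\eps$ of the model. All losses before step $H$ are zero. The last loss is $0$ if the state is true and all the $\xi_h$ are zero, and it is $1$ otherwise.

The policy that always plays the correct action stays honest. Its expected loss per episode is at most $1/2$, since all the $\xi_h$ vanish with probability at least $1/2$.

Now consider the learner. The row at step $h$ is affine in $\xi_h$, and these variables are independent with mean one. For every $f$ and every strategy, the trajectory therefore has exactly the distribution given by the model. A loss of $0$ requires all the $\xi_h$ to vanish, which makes lucky challenges impossible. It can thus occur only in an honest episode.

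Compare this game with a reference game, where transitions follow the model and the last loss is always $1$. For every $f$, each transcript with no honest episode has the same probability in both games. The probability of having some honest episode is therefore the same in both. In the reference game the transcript is independent of $f$, so by Lemma \ref{lem:guess} this probability is at most $TA^{-(H-1)/2}\leq1/4$. The learner's expected total loss is then at least $3T/4$.
\end{proof}

\begin{corollary}[optimality of the exponent]\label{cor:optimal}
Let $\gamma<1/3$ and $c\geq1$, and let $\phi$ be any function. No learner guarantees
\begin{equation}\label{eq:impossible}
R_T\leq D^cT^{1-1/c}+\phi(H)S^\gamma\eps T
\end{equation}
in all games with estimates of error $\eps$, or in all games of Corollary \ref{cor:bandit}.
\end{corollary}
\begin{proof}
The games of Theorem \ref{thm:hard} belong to both classes. Fix $H>4c^2+1$, take $T=\lfloor A^{(H-1)/2}/4\rfloor$, and let $p\to\infty$. Since $D\leq A^2$, both terms of \eqref{eq:impossible} are $o(T)$.
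\end{proof}

In contrast, \eqref{eq:linear} has the form \eqref{eq:impossible} with $\gamma=1/3$.

\subsection{Few Actions}
Using more variables and a lower degree reduces the number of actions.

\begin{theorem}\label{thm:small}
Let $m\geq1$ and $H=m(2^m-1)+1$, and let $p\geq2H$ be a prime. There is a game with $S=p^{m+1}$, $A=p$, and an estimate of error $4H/p$, in which every learner can be forced to have $R_T\geq T/4$ whenever $T\leq\frac14\big(p/(m+1)\big)^{2^m-1}$.
\end{theorem}
\begin{proof}
Let $f$ be a uniform multilinear polynomial in $m$ variables with $f(0)=0$. Activate the coordinates cyclically, use actions of degree at most one with no constant term, and draw challenges from all of $\F_p$. A dishonest pair now has at most one lucky challenge. The proof of Theorem \ref{thm:hard} applies with error $4H/p$, once Lemma \ref{lem:guess} is replaced by the following argument.

In the reference game, let $x^{(j)}$ be the point reached after $j$ full cycles. For $j\geq1$ it is uniform given the past. For $j<2^m$, choose a non-zero multilinear polynomial that vanishes at $x^{(0)},\dots,x^{(j-1)}$. It also vanishes at $x^{(j)}$ with probability at most $m/p$. When it does not, $f(x^{(j)})$ is uniform given the trajectory and the values of $f$ at the earlier points. An episode is thus true at the ends of all $2^m-1$ cycles with probability at most $((m+1)/p)^{2^m-1}$.
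\end{proof}

Here $D=O(p^{m+2})$ for fixed $m$. Taking $m$ large, we see that for every $c$ there is a $\gamma>0$ for which \eqref{eq:impossible} fails even among games with $A\leq S$.

\subsection{Models That Are Lower Bounds}
The adversary of Theorem \ref{thm:hard} removes the probability of lucky challenges, which a lower bound forbids. We now show that it can still hide an advantage of order $\eps$. The linear term in Theorem \ref{thm:lb} therefore cannot be replaced by a higher power of $\eps$ with a coefficient that depends only on $H$.

\begin{theorem}\label{thm:hard-lb}
Fix $H\geq2$ and $\eps\in(0,1/2]$. For every sufficiently large prime $p$, there is a game with $A=p^{2H}$, $D\leq A^2$, and a lower bound of error $\eps$, in which every learner can be forced to have $R_T\geq\eps T/(24H^2)$ whenever $T\leq A^{(H-1)/2}/4$.
\end{theorem}
\begin{proof}
Let $\gamma=\eps/H$, $m=\lceil H/\gamma\rceil$ and $\theta=(1-\gamma)/m$. Start from the bivariate construction. Add an absorbing \textit{dead} state, and extend the other states by registers $d_{u,h}\in\mathbb Z_m$ for $1\leq u<h<H$, initially zero. For large $p$ we still have $D\leq A^2$. An honest episode is now also required to survive.

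For each episode, draw independent uniform keys $\kappa_{u,h}\in\mathbb Z_m$ and signs $\zeta_h\in\{-1,1\}$, and write $r_{u,h}=d_{u,h}-\kappa_{u,h}$. Define two functions on $\mathbb Z_m$, both zero outside $\{0,1\}$, by
$$\psi(0)=\psi(1)=\frac1{\gamma+2\theta}\;,\qquad\varphi(0)=1+\frac\theta\gamma\;,\qquad\varphi(1)=-\frac\theta\gamma\;.$$
If $b\in\{0,1\}$ and $r$ has the distribution $\theta+\gamma\Ind{r=b}$, then direct calculation gives
\begin{equation}\label{eq:decode}
\E\psi(r)=1\qquad\text{and}\qquad\E[\psi(r)\varphi(r)]=1-b\;.
\end{equation}
Let
$$W_h=1-\gamma+\gamma(1+\zeta_h)\prod_{u<h}\psi(r_{u,h})\;,\qquad Y_h=\frac{\zeta_h}{\gamma}\prod_{u<h}\varphi(r_{u,h})\;.$$

At step $h$, each lucky challenge has probability $(1-\gamma)W_h/n$, and each other challenge has probability $(1-\gamma)/n$. The remaining probability leads to the dead state. It is non-negative once $n\geq4H\gamma^{-H}$. If the episode survives, let $b_h$ indicate that the challenge was lucky. Each register $d_{h,h'}$ with $h'>h$ is then set independently, to $\kappa_{h,h'}+b_h$ with probability $\gamma$ and to a uniform value otherwise. Every live row dominates $(1-\gamma)^H$ times the uniform distribution on the challenge and the new registers. This is our lower bound, with the dead row given exactly, and its error is at most $H\gamma=\eps$.

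Only the last loss is non-zero. It is a Bernoulli variable, drawn in advance for each state. Its mean at a true live state is
$$\frac12-\frac{\gamma}{6H}\Big(1-\sum_{h<H}Y_h\Big)\;,$$
and its mean elsewhere is $1/2$. These means lie in $[0,1]$, since $|Y_h|\leq(1+1/H)^H/\gamma\leq3/\gamma$.

In the reference game, each step leads to the dead state with probability $\gamma$, all challenges and registers are uniform, and the last loss is a fair coin. Fix $f$ and a live trajectory, or a live prefix of one. Averaging over the keys and signs shows that its probability is its reference probability times $\E'\prod_hW_h^{b_h}$. Under $\E'$ the signs are uniform, each $r_{u,h}$ has the distribution $\theta+\gamma\Ind{r=b_u}$, and all of them are independent. The pairs $(W_h,Y_h)$ depend on disjoint sets of these variables, and $\E'W_h=1$ by \eqref{eq:decode}. All live prefixes therefore have their reference probabilities, and by subtraction so do the trajectories that die.

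For a complete live trajectory, the same calculation and \eqref{eq:decode} give
$$\E[Y_h\mid f,\text{trajectory}]=\E'\big[Y_hW_h^{b_h}\big]=b_h\prod_{u<h}(1-b_u)\;.$$
The conditional mean of $1-\sum_hY_h$ is thus the indicator that no challenge was lucky. Consequently, given $f$ and the trajectory, the last loss is a fair coin unless the episode is honest, in which case its mean is $1/2-\gamma/(6H)$.

As in Theorem \ref{thm:hard}, the learner has some honest episode with probability at most $1/4$, so it has at most $T/4$ of them in expectation. The correct policy is honest whenever it survives, which has probability at least $1-H\gamma\geq1/2$. The regret is therefore at least $(\gamma/(6H))\cdot T/4=\eps T/(24H^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We carried the idea of lower-bounded feedback from the losses of experts to the transitions of an MDP, where the direction of the error turns out to matter. A lower bound costs its error, up to powers of the horizon. An estimate costs up to $S^{1/3}$ times more, and this exponent is exact. The same exponent determines how much persistent perturbation a bandit learner can tolerate.

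Several questions remain. The first is to locate the threshold when $A\leq S$, where Theorems \ref{thm:est} and \ref{thm:small} leave a gap. The second is to find the accuracy at which a lower bound begins to give more than a first-order guarantee. Theorem \ref{thm:est} shows that an error polynomially below $S^{-1/3}$ suffices, but a larger error may suffice as well. It would also be useful to determine the right powers of $H$, and to know whether Corollary \ref{cor:bandit} has an efficient counterpart.

\appendix
\section*{Appendix A. Additional Claims}
The following bound is standard (see, e.g., \citealp{auer2002}).
\begin{lemma}\label{lem:hedge}
Let $q_1$ be uniform on $\Pi$ and $q_{t+1}(\pi)\propto q_t(\pi)\exp(-\eta x_t(\pi))$, where $\eta x_t(\pi)\geq-1$ for all $t$ and $\pi$. Then for every $T$ and $\pi$,
$$\sum_{t=1}^T\big(\langle q_t,x_t\rangle-x_t(\pi)\big)\leq\frac{\log N}{\eta}+\eta\sum_{t=1}^T\langle q_t,x_t^2\rangle\;.$$
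\end{lemma}
\begin{proof}
For $z\geq-1$ we have $\exp(-z)\leq1-z+z^2$, so $\log\langle q_t,\exp(-\eta x_t)\rangle\leq-\eta\langle q_t,x_t\rangle+\eta^2\langle q_t,x_t^2\rangle$. The sum of the left sides telescopes to a quantity that is at least $-\log N-\eta\sum_tx_t(\pi)$.
\end{proof}

\end{document}
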